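# Sharp Generalization Bounds for Self-consuming Training Loops: When Is Recursive Stability Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a self-consuming training loop (STL), generative models are retrained on a fixed real dataset mixed with their own outputs. Fu et al. (2025) bounded the generalization error of a $\beta$-uniformly stable learner trained on such a mixture. Their bound vanishes only if $\sqrt n\,\beta\to0$ and the generator is recursively stable. We prove a stronger bound under the same hypotheses. It has no $\sqrt n\,\beta$ term and no logarithm of $n$, and its recursive stability term grows as $\sqrt{\log(1/\delta)}$ rather than $\log(1/\delta)$. We also determine the worst-case error up to universal constants, in all parameters at once, both without recursive stability and under a weaker one-sample version of it. In particular, recursive stability is unnecessary when $\beta=O(1/n)$. Applications give guarantees that are uniform in the number of generations.

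## 1 Introduction

Generative models now produce part of the data on which their successors are trained. The resulting loops can degrade the models (Shumailov et al., 2024; Alemohammad et al., 2024), and retaining real data is a standard remedy (Bertrand et al., 2024; Gerstgrasser et al., 2024). Retention creates a statistical difficulty: a real example reaches the learner once directly, and again through the synthetic examples it has influenced.

Fu et al. (2025) introduced *recursive stability* to control this second route. Their bound has two limitations. It contains a term of order $\sqrt n\,\beta$, which is absent for i.i.d. data. It also requires that changing one real example barely change the joint law of the entire synthetic sample.

How much does the dependence between real and synthetic data actually cost a stable learner? Our contributions are as follows.

1. **A stronger general bound.** Theorem 1 removes the $\sqrt n\,\beta$ term and improves the recursive stability term. It remains informative when recursive stability is weakened or dropped.
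2. **Matching lower bounds.** Theorem 2 shows that, under one-sample recursive stability or none, the bound is optimal in every parameter. This includes the real-data proportion, the number of generations and the confidence level.
3. **Guarantees uniform in the number of generations.** Section 5 treats generators that are stable over one training step, transformers, and loops that accumulate synthetic data.

## 2 Related Work

**Self-consuming training loops.** Much of the theory concerns the parameters or the distribution of the generator (Bertrand et al., 2024; Fu et al., 2024). Several recent analyses supply fresh real data in each round (Khelifa et al., 2026; Turgeman & Tirer, 2026). For a stable learner that reuses the real data, the closest results are those of Zheng et al. (2023) for one generation and Fu et al. (2025) for many. Both have the two limitations above. Kua & Song (2026) recently applied the former bound.

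**Algorithmic stability.** For i.i.d. data, the $\sqrt n\,\beta$ term of Bousquet & Elisseeff (2002) was reduced by Feldman & Vondrák (2019) and Bousquet et al. (2020). Nguyen-Cung & Nguyen (2026a) removed the last factor of $\log n$ by counting the fixed points of a random map. Matching i.i.d. lower bounds are due to Dewasurendra (2026) and Nguyen-Cung & Nguyen (2026b).

**Remark 1.** Inserting the logarithm-free inequality into the proof of Fu et al. removes their logarithms. It leaves the $\sqrt n\,\beta$ term, which comes from a separate use of McDiarmid's inequality, and it leaves the need for recursive stability. Our results improve on this updated bound as well.

## 3 Preliminaries

We write $\lesssim$ for inequality up to a universal constant, $\|\cdot\|_p$ for the $L_p$ norm, and $TV$ for total variation distance. Two datasets are *neighbors* if they differ in one position. The sample space $\mathcal Z$ is standard Borel and all maps are measurable.

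### 3.1 Generative Models within Self-consuming Training Loops

Let $S_0\sim\mathcal D_0^n$ be the real dataset, and let $k=\alpha n$ and $m=(1-\alpha)n$ be positive integers. The first $k$ points of $S_0$, denoted $X$, are retained. If the retained indices are chosen randomly and independently of the data, we condition on them.

Set $\widetilde S_0=S_0$. A training rule $\mathcal G_j$, which may be randomized and may depend on $j$, maps $\widetilde S_j$ to a distribution $\mathcal D_{j+1}$. Given the past, we draw $S_{j+1}\sim\mathcal D_{j+1}^m$ and set $\widetilde S_{j+1}=(X,S_{j+1})$. We write $\mathcal D_i=\mathcal D_i(S_0,\omega)$, where the seed $\omega$ is independent of $S_0$ and contains all other randomness used before $S_i$ is drawn.

Put $\widetilde{\mathcal D}_j=\alpha\mathcal D_0+(1-\alpha)\mathcal D_j$. Following Fu et al., we assume that almost surely

$$TV(\widetilde{\mathcal D}_j,\mathcal D_{j+1})\le d_{\rm TV}\qquad(0\le j<i).\tag{F}$$

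We abbreviate

$$\varepsilon_i=\min\Big\{1,\ d_{\rm TV}\,\frac{1-(1-\alpha)^i}{\alpha}\Big\}.$$

The loss $\ell$ takes values in $[0,M]$. With $R_{\mathcal D}$ and $\widehat R_S$ denoting population and empirical risk, the generalization error of a learner $\mathcal A$ is

$$\Delta_i=R_{\mathcal D_0}(\mathcal A(\widetilde S_i))-\widehat R_{\widetilde S_i}(\mathcal A(\widetilde S_i)).$$

The learner is deterministic. Randomized learners are covered when the loss is averaged over their internal randomness.

### 3.2 Algorithmic Stability

**Definition 1 (Uniform stability).** $\mathcal A$ is $\beta$-stable if $|\ell(\mathcal A(S),z)-\ell(\mathcal A(S'),z)|\le\beta$ for all neighbors $S,S'$ and all $z$.

**Definition 2 (Recursive stability; Fu et al., 2025).** The loop is recursively $\gamma$-stable at generation $i$ if, for all neighbors $S_0,S_0'$ and all $\omega$,

$$TV\big(\mathcal D_i(S_0,\omega)^m,\ \mathcal D_i(S_0',\omega)^m\big)\le\gamma.$$

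Fu et al. treat $S_i$ as i.i.d. given $S_0$. This is the special case in which $\mathcal D_i$ does not depend on $\omega$.

**Definition 3 (One-sample recursive stability).** The loop is one-sample $\tau$-stable at generation $i$ if, for every integer $r\ge1$ and all $S_0,S_0'$ differing in at most $r$ positions,

$$\big\|TV\big(\mathcal D_i(S_0,\omega),\mathcal D_i(S_0',\omega)\big)\big\|_{L_r(\omega)}\le r\tau .$$

This holds in particular if neighbors always give distributions within distance $\tau$. Every loop satisfies both definitions with $\gamma=\tau=1$. Recursive stability with $\gamma\le1/8$ implies one-sample stability with $\tau=6\gamma/\sqrt m$ (Lemma 9).

## 4 General Theoretical Results

With $h=\mathcal A(\widetilde S_i)$, we split the error into three parts:

$$\Delta_i=\underbrace{(1-\alpha)\big(R_{\mathcal D_0}(h)-R_{\mathcal D_i}(h)\big)}_{\text{distribution shift}}+\underbrace{(1-\alpha)\big(R_{\mathcal D_i}(h)-\widehat R_{S_i}(h)\big)}_{\text{error on synthetic data}}+\underbrace{\alpha\big(R_{\mathcal D_0}(h)-\widehat R_X(h)\big)}_{\text{error on real data}}.\tag{1}$$

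The last part is the difficult one, because $S_i$ can leak information about $X$.

**Theorem 1 (General generalization bound).** Let $\mathcal A$ be $\beta$-stable and assume (F). Let $\gamma,\tau\in[0,1]$ be any values for which Definitions 2 and 3 hold. For every $p\ge1$,

$$\|\Delta_i\|_p\lesssim\beta p+M\sqrt{\frac pn}+(1-\alpha)M\varepsilon_i+\alpha\min\big\{M,\ \beta m\varepsilon_i,\ \beta m\tau p,\ M\gamma\sqrt p\big\}.\tag{2}$$

Hence, for $\delta\le1/e$, the same bound with $p=\log(1/\delta)$ holds for $|\Delta_i|$ with probability at least $1-\delta$.

**Theorem 2 (Lower bounds).** There is a universal $c>0$ with the following property. Fix any $n,\alpha,i\ge1,\beta,M,d_{\rm TV}$ as above. Call a learning problem, a $\beta$-stable learner and a loop satisfying (F) an *instance*.

(a) For every $\tau\in[0,1]$ and $p\ge10$, some one-sample $\tau$-stable instance satisfies, with probability greater than $e^{-p}$,

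$$|\Delta_i|\ge c\min\Big\{M,\ \beta p+M\sqrt{\frac pn}+(1-\alpha)M\varepsilon_i+\alpha\min\{M,\beta m\varepsilon_i,\beta m\tau p\}\Big\}.$$

(b) For every $\gamma\in[0,1]$, some recursively $\gamma$-stable instance satisfies

$$\mathbb E|\Delta_i|\ge c\min\Big\{M,\ \beta+\frac M{\sqrt n}+(1-\alpha)M\varepsilon_i+\alpha\gamma\min\{M,\beta\sqrt{m\varepsilon_i}\}\Big\}.$$

**Remark 2. Comparison with Previous Works.** With $p=\log(1/\delta)$, Theorem 1 of Fu et al. reads

$$|\Delta_i|\lesssim\beta p\log n+\alpha\beta\sqrt{mp}+M\sqrt{\frac pn}+Md_{\rm TV}\frac{1-(1-\alpha)^i}{\alpha}+\alpha M\gamma p\log(\alpha n).$$

Choosing the last entry of the minimum in (2) deletes the second term and both logarithms, and replaces $\gamma p$ by $\gamma\sqrt p$. The requirement on the learner thus becomes $\beta\to0$. For example, fix $\alpha,M,\delta$ and take $\beta=n^{-1/2}$, $\gamma=n^{-1}$ and $d_{\rm TV}=n^{-1/4}$. The earlier bound is of constant order, while (2) is $O(n^{-1/4})$.

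**Remark 3. When Recursive Stability Is Needed.** Since $|\Delta_i|\le M$, Theorems 1 and 2(a) determine the worst-case error under Definition 3. Taking $\tau=1$ gives the worst-case error with no stability assumption on the generator. For fixed $\alpha$ and $M$, the error tends to zero in probability for all instances, uniformly in $i$, if and only if

$$\beta\to0,\qquad d_{\rm TV}\to0,\qquad n\beta\min\{d_{\rm TV},\tau\}\to0.$$

If $\beta\lesssim M/n$, the last term of (2) is absorbed by the distribution shift, so recursive stability is unnecessary. If $\tau\lesssim1/n$, it is absorbed by $\beta p$.

**Remark 4. Scope of the Results.** Under Definition 2, Theorem 2(b) shows that (2) is optimal in expectation whenever $\beta\sqrt{m\varepsilon_i}\ge M$. We do not determine the joint dependence on $\gamma,\varepsilon_i,p$ in every regime. The generators in Theorem 2 are worst-case constructions, which depend on $\mathcal D_0$ and on the generation index.

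The proof of (2) uses (F) only through $\|TV(\mathcal D_i,\mathcal D_0)\|_{\lceil p\rceil}\le\varepsilon_i$. It therefore suffices that (F) hold in $L_{\lceil p\rceil}$.

**Remark 5. Proof Sketch of Theorem 1.** A ghost sample turns the error on real data into a sum indexed by a sign vector. For the $\tau$ bound, we couple the synthetic samples of all sign vectors simultaneously. We then extend the fixed-point argument of Nguyen-Cung & Nguyen (2026a) to the resulting random sensitivities.

For the $\gamma$ bound, we split the real sample into blocks, as in Feldman & Vondrák (2019), here of size about $\gamma^{-2}$. The main new step is Lemma 11. On such a block, a recursively stable generator can be replaced by one with $\tau=O(1/m)$, at the price of a change of measure of size $e^{O(p)}$. Transferring a tail bound in this way is familiar from max-information (Dwork et al., 2015).

## 5 Theoretical Analysis of Specific Training Loops

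### 5.1 Recursive Stability from One-Step Stability

Definition 3 can be verified by examining a single training step.

**Theorem 3.** Suppose that the rules $\mathcal G_j$ are deterministic, that their outputs have densities with respect to a common $\sigma$-finite measure, and that $TV(\mathcal G_j(S),\mathcal G_j(S'))\le L/n$ for neighbors. Put $\varrho=2L(1-\alpha)$. The loop can be realized, without changing its law, so that Definition 3 holds with $m\tau\le\sum_{j=1}^i\varrho^j$. If $\varrho<1$, (F) holds and $\mathcal A$ is $\beta$-stable, then for all $i$ and $p\ge1$,

$$\|\Delta_i\|_p\lesssim\frac{\beta p}{1-\varrho}+M\sqrt{\frac pn}+(1-\alpha)M\varepsilon_i.$$

Histograms with fixed bins and density estimators with a fixed probability kernel have $L=1$.

### 5.2 Generalization Bound for Transformers in In-Context Learning

Choosing the second entry of the minimum in (2) and using $\varepsilon_i\le d_{\rm TV}/\alpha$ gives the following.

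**Corollary 4.** If (F) holds and $\mathcal A$ is $(B/n)$-stable, then for all $i$ and $p\ge1$,

$$\|\Delta_i\|_p\lesssim\frac{Bp}n+M\sqrt{\frac pn}+(1-\alpha)\Big(\frac M\alpha+B\Big)d_{\rm TV}.$$

**Remark 6. Removing the Exponential Growth.** For SGD on transformer-generated data, Fu et al. use the estimates $B=O(\log n)$ and $d_{\rm TV}=O(n^{-1/4})$. Their Theorem 3 contains the factor $((1-\alpha)\widetilde B_W^L)^i$, where $L$ is now the depth and $\widetilde B_W\ge1$ depends on the weights. Keeping it bounded requires $\alpha\ge1-\widetilde B_W^{-L}$. Taking the same two estimates as hypotheses, Corollary 4 gives $O(n^{-1/4}\log n)$ for every fixed $\alpha>0$, uniformly in $i$. The price is one logarithm in the leading term.

### 5.3 Synthetic Data Augmentation

Now let each $S_j$, $j\ge1$, contain $\lambda n$ points, and let $\widetilde S_j=(S_0,\dots,S_j)$. This dataset has size $n_j=(1+j\lambda)n$, and its mixed distribution is $\widetilde{\mathcal D}_j=(\mathcal D_0+\lambda\sum_{l=1}^j\mathcal D_l)/(1+j\lambda)$.

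**Theorem 5.** Suppose that $TV(\widetilde{\mathcal D}_j,\mathcal D_{j+1})\le\kappa n_j^{-a}$ almost surely for $j<i$, where $0<a\le1$. If $\mathcal A$ is $\beta$-stable on samples of size $n_i$, then for $p\ge1$,

$$\|\Delta_i\|_p\lesssim\beta p+M\sqrt{\frac p{n_i}}+(M+n_i\beta)\frac{\kappa n^{-a}}a.$$

The corresponding Theorem 4 of Fu et al. contains the factor $i!\,\widetilde B_W^{(i+1)L}$. Here the bound is uniform in $i$ when $\beta=O(1/n_i)$, and grows logarithmically when $\beta=O(\log n_i/n_i)$.

## 6 Conclusion

Beyond the i.i.d. error and the distribution shift, a stable learner in an STL pays one further term, for information about the real data that passes through the generator. Under one-sample recursive stability, its worst-case order is $\alpha\min\{M,\beta m\varepsilon_i,\beta m\tau\log(1/\delta)\}$. Under recursive stability, it is at most of order $\alpha M\gamma\sqrt{\log(1/\delta)}$. The exact order under the latter condition in all regimes remains open.

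## A Appendix

### A.1 Auxiliary Lemmas

We write $Qg=\int g\,dQ$, and $d_H$ for Hamming distance. If $\mathbb P(|V|>at+b\sqrt t)\le3e^{-t}$ for all $t\ge1$, then integrating the tail gives $\|V\|_p\lesssim ap+b\sqrt p$ for $p\ge1$.

**Lemma 6** (Nguyen-Cung & Nguyen, 2026a, Corollary 1). For a $\beta$-stable learner on $N$ i.i.d. points with loss in $[0,M]$, the generalization error has $L_p$ norm at most $33p\beta+M\sqrt{2p/N}$ for all $p\ge2$.

Up to constants, the same bound then holds for $p\ge1$.

**Lemma 7** (Poisson coupling; Angel & Spinka, 2019; Li & Anantharam, 2019). For every $\sigma$-finite measure $\nu$ there are a random element $\xi$ and a map $\Phi$ such that, for all probability measures $Q,Q'\ll\nu$,

$$\Phi(Q,\xi)\sim Q,\qquad\mathbb P\big(\Phi(Q,\xi)\ne\Phi(Q',\xi)\big)\le2\,TV(Q,Q').$$

**Lemma 8.** Let $K=\sum_lI_l$ be a finite sum of indicators with $\mathbb P(I_l=1\mid I_1,\dots,I_{l-1})\le\pi_l$, where the $\pi_l$ are constants with sum at most $\mu$. Then $\|K\|_r\le\mu+r$ for all integers $r\ge1$.

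*Proof.* By stochastic domination we may assume independence. The case $r=1$ is clear. For $r\ge2$, induction gives

$$\mathbb EK^r=\sum_l\mathbb E[I_lK^{r-1}]\le\mu\,\mathbb E(K+1)^{r-1}\le\mu(\mu+r)^{r-1}.\qquad\square$$

**Lemma 9.** If $TV(Q^m,Q'^m)\le\gamma\le1/8$ and $|g|\le\eta$, then

$$m|Qg-Q'g|\le8\gamma\sqrt{\eta^2+mQg^2}.$$

Taking $g$ with values $\pm1$ gives $TV(Q,Q')\le6\gamma/\sqrt m$. Up to constants, this consequence is known (Kontorovich, 2024).

*Proof.* By scaling, let $\eta=1$. For $0\le\theta\le\theta_0:=\frac12(1+mQg^2)^{-1/2}$, the function $u_\theta=\sqrt{1-\theta^2g^2}+\sqrt{-1}\,\theta g$ has modulus one. Put $a=Qu_\theta$ and $a'=Q'u_\theta$.

Since $\operatorname{Re}a\ge1-\theta^2Qg^2$, we have $|a|^m\ge3/4$. Integrating $\prod_lu_\theta(y_l)$ against the two product measures gives $|a^m-a'^m|\le2\gamma$. Thus $w=a'/a$ satisfies $|w^m-1|\le8\gamma/3\le1/3$.

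Now $w$ is continuous in $\theta$ and equals $1$ at $\theta=0$, so it is the principal $m$-th root of $w^m$ throughout. That root is $3/(2m)$-Lipschitz on the disc of radius $1/3$ about $1$. Hence $|a-a'|\le|w-1|\le4\gamma/m$. Take imaginary parts at $\theta=\theta_0$. $\square$

### A.2 Proof of Theorem 1

In the next two lemmas, $\sigma$ is uniform on $\{\pm1\}^b$.

**Lemma 10.** Let $f_1,\dots,f_b:\{\pm1\}^b\times\mathcal Z^m\to[-M,M]$ each change by at most $2\beta$ when one of their $b+m$ arguments changes. Put $G(s,y)=\sum_js_jf_j(s,y)$. Fix $\Omega\subseteq\{\pm1\}^b$, and let $(Q_s)_{s\in\Omega}$ be a random family of distributions, independent of $\sigma$, such that

$$\|TV(Q_s,Q_{s'})\|_r\le r\tau\quad\text{whenever }d_H(s,s')=r\ge1.$$

Given the family and $\sigma\in\Omega$, let $Y\sim Q_\sigma^m$. Then for all $t>0$,

$$\mathbb P\big(\sigma\in\Omega,\ |G(\sigma,Y)|>88b\beta(1+m\tau)t+5M\sqrt{bt}\big)\le3e^{-t}.$$

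*Proof.* Since $|G|\le Mb$, we may assume $t\le b$. Put

$$\theta=\min\Big\{\frac{\sqrt{t/b}}{2M},\ \frac1{44b\beta(1+m\tau)}\Big\},$$

so that $\theta M\le1/2$.

Given the family, apply Lemma 7 independently $m$ times, with $\nu=\sum_sQ_s$. This produces $Y(s)\sim Q_s^m$ for all $s\in\Omega$ at once. Let $K(s,s')=d_H(Y(s),Y(s'))$. For $r=d_H(s,s')$, Lemma 8 applied conditionally on the family gives

$$\|r+K(s,s')\|_r\le\|2r+2m\,TV(Q_s,Q_{s'})\|_r\le2r(1+m\tau).$$

Define

$$W(s)=1+\sum_{r\ge1}\ \sum_{s'\in\Omega:\,d_H(s,s')=r}\big(4\theta\beta(r+K(s,s'))\big)^r.$$

Using $\binom br\le(eb/r)^r$ and $8e/44<1/2$,

$$\mathbb EW(s)\le1+\sum_{r\ge1}\big(8e\theta b\beta(1+m\tau)\big)^r\le2.\tag{3}$$

Now condition on all the $Y(s)$, and write $F_j(s)=f_j(s,Y(s))$. Let $U_1,\dots,U_b$ be independent and uniform on $[-1,1]$. Call $s\in\Omega$ a *fixed point* if $s_j=\operatorname{sign}(\theta F_j(s)-U_j)$ for all $j$. This event has probability

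$$w(s)=2^{-b}\prod_j\big(1+\theta s_jF_j(s)\big).$$

Given this event, the $U_j$ are independent and uniform on intervals of length at least $1/2$. For a point $s'$ at distance $r$ to be a fixed point too, $U_j$ must lie between $\theta F_j(s)$ and $\theta F_j(s')$ at each of the $r$ differing coordinates. These two numbers differ by at most $2\theta\beta(r+K(s,s'))$.

The number $N$ of fixed points therefore satisfies $\mathbb E[N\mid s\text{ is a fixed point}]\le W(s)$. By Jensen's inequality,

$$1\ge\mathbb P(N\ge1)=\sum_{s\in\Omega}w(s)\,\mathbb E[N^{-1}\mid s\text{ is a fixed point}]\ge\sum_{s\in\Omega}\frac{w(s)}{W(s)}.\tag{4}$$

Remove the conditioning. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, then Cauchy–Schwarz with (4), and finally (3),

$$\mathbb E\Big[\mathbf 1_{\sigma\in\Omega}\,e^{\theta G/2-\theta^2M^2b/2}\Big]\le\mathbb E\sum_{s\in\Omega}\sqrt{2^{-b}w(s)}\le\mathbb E\Big(2^{-b}\sum_{s\in\Omega}W(s)\Big)^{1/2}\le\sqrt2.$$

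Thus $\mathbb P(\sigma\in\Omega,\ G>2t/\theta+\theta M^2b)\le\sqrt2e^{-t}$. Substitute the value of $\theta$, and repeat the argument for $-G$. $\square$

**Lemma 11 (Regularizing a recursively stable generator).** Let $t\ge1$ and $b\ge64t$. Let $(Q_s)_{s\in\{\pm1\}^b}$ be a deterministic family with $TV(Q_s^m,Q_{s'}^m)\le b^{-1/2}$ for neighbors. There are a set $\Omega$ with $\mathbb P(\sigma\notin\Omega)\le e^{-t}$ and distributions $Q_s^*$ such that, for a universal $C$ and all $s,s'\in\Omega$:

(a) $Q_s^m(E)^2\le e^{Ct}(Q_s^*)^m(E)$ for every event $E$;

(b) $m\,TV(Q_s^*,Q_{s'}^*)\le C\,d_H(s,s')$.

*Proof.* Put $\gamma=b^{-1/2}$ and $\eta=\gamma\sqrt t$, both at most $1/8$. Let $\bar Q=\mathbb EQ_\sigma$ and $q_s=dQ_s/d\bar Q$, with versions such that $\mathbb Eq_\sigma(z)=1$ for all $z$. We use the Huber function

$$\psi(u)=\max_{|v|\le\eta}\Big(uv-\frac{v^2}2\Big)=\begin{cases}u^2/2,&|u|\le\eta,\\ \eta|u|-\eta^2/2,&|u|>\eta.\end{cases}$$

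Define $g_s=\psi'(q_s-1)$ and $\Psi(s)=m\,\bar Q[\psi(q_s-1)]$. From $|\psi'|\le\eta$ and $\psi'(u)^2\le u\psi'(u)\le2\psi(u)$ we get

$$m\bar Qg_s^2\le2\Psi(s),\qquad mQ_sg_s^2\le4\Psi(s).\tag{5}$$

**Step 1: the mean of $\Psi$.** Let $\chi(u,v)=(u-v)\min\{\eta,(u-v)/u\}$ for $u>v\ge0$, and $\chi(u,v)=0$ otherwise. For neighbors $s,s'$, put $T=m\bar Q[\chi(q_s,q_{s'})]$ and $g=\min\{\eta,(q_s-q_{s'})_+/q_s\}$, with $0/0=0$. Then $T=m(Q_sg-Q_{s'}g)$ and $mQ_sg^2\le T$. Lemma 9 gives $T\le8\gamma\sqrt{\eta^2+T}$, so

$$m\bar Q[\chi(q_s,q_{s'})]\le8\gamma\eta+64\gamma^2.\tag{6}$$

Let $\phi(u)=\operatorname{sign}(u)\sqrt{\psi(u)}$. We claim that for $a\in[0,2]$ and $u>v\ge0$,

$$\big(\phi(u-a)-\phi(v-a)\big)^2\le4\chi(u,v).\tag{7}$$

Write $d=u-v$. The derivative $\phi'$ is even and nonincreasing on $[0,\infty)$, so the left side is at most $4\psi(d/2)\le\min\{d^2/2,\,2\eta d\}$. It remains to bound it by $4d^2/u$. This follows at once if $u\le8$ or $d\ge u/2$. Otherwise $v-a\ge u/4>2$, and on $[v-a,u-a]$ we have $\phi'(x)^2=\eta/(4x-2\eta)\le2/u$. This proves (7).

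Fix $z$ and let $a$ be a median of $q_\sigma(z)$. By Markov's inequality, $a\in[0,2]$. The variable $F(\sigma)=\phi(q_\sigma(z)-a)$ has median zero, so $\mathbb EF^2\le2\operatorname{Var}F$. Let $\sigma'$ be an independent copy of $\sigma$, and let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped. We use Jensen's inequality, the bound $\psi(x+y)\le2\psi(x)+2\psi(y)$, the Poincaré inequality on the cube, and (7):

$$\begin{aligned}\mathbb E\psi(q_\sigma(z)-1)&\le\mathbb E\psi(q_\sigma(z)-q_{\sigma'}(z))\le4\,\mathbb EF^2\le8\operatorname{Var}F\\&\le4\sum_j\mathbb E\big(F(\sigma)-F(\sigma^j)\big)_+^2\le16\sum_j\mathbb E\chi\big(q_\sigma(z),q_{\sigma^j}(z)\big).\end{aligned}$$

Integrating over $z$ and using (6) gives $\mathbb E\Psi(\sigma)\le16b(8\gamma\eta+64\gamma^2)\le1152\,t$.

**Step 2: concentration of $\Psi$.** For neighbors $s,s'$, the variational formula for $\psi$, Lemma 9 and (5) give

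$$\Psi(s)-\Psi(s')\le m(Q_sg_s-Q_{s'}g_s)\le8\gamma\sqrt{1+4\Psi(s)}.$$

Hence $H=\sqrt{1+4\Psi}$ changes by at most $32\gamma$ between neighbors. Step 1 gives $\mathbb EH\le68\sqrt t$. Since $b\gamma^2=1$, McDiarmid's inequality gives $\mathbb P(H>91\sqrt t)\le e^{-t}$. Take $\Omega=\{H\le91\sqrt t\}$. On this set $\Psi\le C_0t$ for a universal $C_0$.

**Step 3: the new generator and property (a).** Put $q_s^*=q_s/(1+g_s)$ and $Z_s=\bar Qq_s^*\ge1/2$. Let $Q_s^*$ have density $q_s^*/Z_s$ with respect to $\bar Q$. Since $1/(1+g)\le1-g+2g^2$ for $|g|\le1/2$,

$$Q_s^*\Big[\Big(\frac{dQ_s}{dQ_s^*}\Big)^2\Big]=Q_s\Big[\frac1{1+g_s}\Big]\,Q_s[1+g_s]\le1+3Q_sg_s^2.$$

By (5), the $m$-th power of this quantity is at most $e^{12\Psi(s)}$. Cauchy–Schwarz now gives (a).

**Step 4: property (b).** We have $q_s^*=\Theta(q_s)$, where $\Theta(u)=u/(1+\psi'(u-1))$ is nondecreasing, $2$-Lipschitz, and constant on $[1-\eta,1+\eta]$.

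Fix $s,s'\in\Omega$ at distance $r$, and let $B=\{q_s^*>q_{s'}^*\}$. On $B$ we have $q_s>q_{s'}$, and either $q_s>1+\eta$ or $q_{s'}<1-\eta$. By (5),

$$mQ_s(B)\le mQ_s(q_s>1+\eta)+2m\bar Q(q_{s'}<1-\eta)\le\frac{4\Psi(s)+4\Psi(s')}{\eta^2}\le\frac{8C_0}{\gamma^2}.$$

Keep $B$ fixed. Lemma 9 applied to $\mathbf 1_B$ shows that $x\mapsto\sqrt{1+mQ_x(B)}$ changes by at most $8\gamma$ between neighbors, on the whole cube. Since $Q_{s'}(B)\le Q_s(B)$,

$$m\bar Q(q_s^*-q_{s'}^*)_+\le2m\big(Q_s(B)-Q_{s'}(B)\big)\le32\gamma r\sqrt{1+8C_0/\gamma^2}\lesssim r.$$

The same holds with $s$ and $s'$ exchanged. Finally, $TV(Q_s^*,Q_{s'}^*)\le\bar Q|q_s^*-q_{s'}^*|/Z_s$, which gives (b). $\square$

*Proof of Theorem 1.* We bound the three parts of (1).

**Upper Bounding the Distribution Shift.** By (F),

$$TV(\mathcal D_{j+1},\mathcal D_0)\le d_{\rm TV}+(1-\alpha)TV(\mathcal D_j,\mathcal D_0).$$

As in Fu et al., this recursion gives $TV(\mathcal D_i,\mathcal D_0)\le\varepsilon_i$. The first part of (1) is thus at most $(1-\alpha)M\varepsilon_i$ in absolute value.

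**Upper Bounding the Error on Synthetic Data.** Given $(S_0,\omega)$, the sample $S_i$ is i.i.d. By Lemma 6, the second part has $L_p$ norm

$$\lesssim(1-\alpha)\big(\beta p+M\sqrt{p/m}\big)\le\beta p+M\sqrt{p/n}.$$

**Upper Bounding the Error on Real Data.** Let $\Gamma=R_{\mathcal D_0}(h)-\widehat R_X(h)$. Since $\alpha/\sqrt k\le1/\sqrt n$, it suffices to prove

$$\|\Gamma\|_p\lesssim\beta p+M\sqrt{p/k}+\Lambda\tag{8}$$

for each entry $\Lambda$ of the minimum in (2). The case $\Lambda=M$ is trivial.

*Case $\Lambda=\beta m\varepsilon_i$.* Given $(S_0,\omega)$, couple the points of $S_i$ independently and maximally with draws from $\mathcal D_0$. Call the new sample $Y'$. Its conditional law is always $\mathcal D_0^m$, so it is independent of $X$. Replacing $S_i$ by $Y'$ changes $\Gamma$ by at most $2\beta\,d_H(S_i,Y')$. Lemma 8 gives $\|d_H(S_i,Y')\|_p\le m\varepsilon_i+\lceil p\rceil$. Lemma 6, applied to $x\mapsto\mathcal A(x,Y')$ given $Y'$, then proves (8).

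*Case $\Lambda=\beta m\tau p$.* Draw $2k$ independent points $z_{j,\pm1}\sim\mathcal D_0$ and independent uniform signs $\sigma_j$. Write $x(s)=(z_{j,s_j})_{j\le k}$, and realize $X=x(\sigma)$. Then $x(-\sigma)$ is a fresh sample, independent of $(S_0,\omega,S_i)$. Define

$$f_j(s,y)=\ell\big(\mathcal A(x(s),y),z_{j,-1}\big)-\ell\big(\mathcal A(x(s),y),z_{j,1}\big),\qquad G=\sum_{j\le k}\sigma_jf_j(\sigma,S_i).$$

We have $G/k=\widehat R_{x(-\sigma)}(h)-\widehat R_X(h)$. Hence $\|\Gamma\|_p\le\|G\|_p/k$ by Jensen's inequality.

Condition on all $z_{j,\pm1}$ and on the real points that are not retained. Let $Q_s$ be the value of $\mathcal D_i$ when $X=x(s)$. This family is a function of $\omega$, so it is independent of $\sigma$. Lemma 10, with $b=k$ and $\Omega$ the whole cube, proves (8).

*Case $\Lambda=M\gamma\sqrt p$.* Keep this construction and condition on $\omega$ as well. Let $b_0=\min\{k,\lfloor\gamma^{-2}\rfloor\}$, with $b_0=k$ if $\gamma=0$. Partition $\{1,\dots,k\}$ into at most $2k/b_0$ blocks of size at most $b_0$.

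Fix a block $J$ of size $b$, condition on the signs outside $J$, and let $G_J(s,y)=\sum_{j\in J}s_jf_j(s,y)$. Fix $t\ge1$. If $b<64t$, then $|G_J|\le Mb\le8M\sqrt{bt}$. Otherwise Lemma 11 applies, because $\gamma\le b^{-1/2}$. Put $t'=(C+2)t$ and

$$E_s=\big\{y:\ |G_J(s,y)|>88b\beta(1+C)t'+5M\sqrt{bt'}\big\}.$$

By Lemma 11(b), we may apply Lemma 10 to $(Q_s^*)$ with $m\tau=C$. This gives $\mathbb E[\mathbf 1_{\sigma\in\Omega}(Q_\sigma^*)^m(E_\sigma)]\le3e^{-t'}$. By Lemma 11(a) and Jensen's inequality,

$$\mathbb P(S_i\in E_\sigma)\le e^{-t}+\sqrt{3e^{Ct-t'}}\le3e^{-t}.$$

As $t\ge1$ was arbitrary, $\|G_J\|_p\lesssim b\beta p+M\sqrt{bp}$. Summing over the blocks gives $\|\Gamma\|_p\lesssim\beta p+M\sqrt{p/b_0}$. Since $b_0^{-1/2}\le k^{-1/2}+\sqrt2\gamma$, this proves (8).

This establishes (2). The probability statement follows from $\mathbb P(|\Delta_i|>e\|\Delta_i\|_p)\le e^{-p}$. $\square$

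### A.3 Proof of Theorem 2

We first select a rare, strongly biased feature and weight it by its margin over the others. We claim no novelty for this device. Stabilizing a selection by its margin goes back at least to Dwork & Lei (2009), and the i.i.d. lower bound that it yields is that of Dewasurendra (2026) and Nguyen-Cung & Nguyen (2026b). The new point is that a generator can transmit the selected feature to the learner.

**Lemma 12.** Let $r\ge1$ and $u\ge8r$ be integers. There is $N\ge2$ such that, for every finite $\mathcal Z\supseteq\mathcal Z_0:=\{\pm1\}^N$, some $w:\mathcal Z^u\to[0,1]^N$ has these properties:

- $w(x)$ has at most one nonzero coordinate.
- $\|w(x)-w(x')\|_{\ell_1}\le4/r$ for neighbors.
- For $x$ uniform on $\mathcal Z_0^u$, with probability at least $8^{-r}/6$, some $a$ has $w_a(x)=1$ and $\sum_jx_{j,a}\le-u/2$.

*Proof.* Let $T\sim\mathrm{Bin}(u,1/2)$, $s=\lfloor u/4\rfloor$, $\pi=\mathbb P(T\le s)<1/2$ and $N=\lceil1/(2\pi)\rceil$. Let $T_a(x)$ count the points of $x$ in $\mathcal Z_0$ whose $a$-th coordinate is $1$. Set

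$$w_a=\min\Big\{1,\ \frac1r\Big(\min_{a'\ne a}T_{a'}-T_a\Big)_+\Big\}.$$

At most one coordinate is nonzero, and each changes by at most $2/r$ between neighbors. This gives the first two properties.

The ratio $\mathbb P(T=l-1)/\mathbb P(T=l)=l/(u-l+1)$ is at most $1/3$ for $l\le s$, and at least $1/8$ for $l\ge s-r+1$. Hence $\mathbb P(T=s-r)\ge\frac23\pi8^{-r}$. The probability that one $T_a$ equals $s-r$ and all others exceed $s$ is therefore at least

$$N\cdot\tfrac23\pi8^{-r}(1-\pi)^{N-1}\ge8^{-r}/6.\qquad\square$$

**The common construction.** In every instance, $\mathcal Z=\mathcal Z_0\sqcup\mathcal Z_1$ is finite and $\mathcal D_0$ is uniform on $\mathcal Z_0$. Hypotheses are functions $h:\mathcal Z\to[0,M]$, and $\ell(h,z)=h(z)$. Given distributions $(V_x)_{x\in\mathcal Z^k}$, the rule $\mathcal G_{j-1}$ reads the first $k$ points $X$ of its input and returns

$$\mathcal D_j=(1-\varepsilon_j)\mathcal D_0+\varepsilon_jV_X.$$

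Condition (F) holds because $0\le\varepsilon_{j+1}-(1-\alpha)\varepsilon_j\le d_{\rm TV}$. Write $\varepsilon=\varepsilon_i$.

When $\mathcal Z_0=\{\pm1\}^N$ and $\|v\|_{\ell_1}\le M$, define $h_v(z)=(M+\langle v,z\rangle)/2$ on $\mathcal Z_0$ and $h_v=M/2$ on $\mathcal Z_1$. Then $R_{\mathcal D_0}(h_v)=M/2$. A learner that returns $h_{v(S)}$ is $\beta$-stable if $v$ changes by at most $2\beta$ in $\ell_1$ between neighbors.

We use two consequences of the Paley–Zygmund inequality:

- A binomial variable with mean $\mu\ge1$ is at least $\mu/2$ with probability at least $1/8$.
- A sum of $l$ independent uniform signs is at least $\sqrt l/2$ with probability at least $3/32$.

**Proof of (a).** Let $r=\lfloor p/4\rfloor\ge p/8$. Since $p\ge10$, both $(3/32)^r$ and $8^{-r}/96$ exceed $e^{-p}$. The minimum in the statement is at most the sum of

$$A_1=M\min\{1,\sqrt{p/n}\},\qquad A_2=\min\{M,\beta p\},$$
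$$A_3=(1-\alpha)M\varepsilon,\qquad A_4=\alpha\min\{M,\beta m\varepsilon,\beta m\tau p\}.$$

It suffices to give, for each $l$, an instance with $|\Delta_i|\gtrsim A_l$ with probability greater than $e^{-p}$. In the first three instances, $\mathcal D_i$ does not depend on the data.

*The term $A_1$.* Take $N=1$, $V_x=\mathcal D_0$ and the constant learner $h_M$. Split the $n$ training signs into $u=\min\{n,r\}$ groups, each of size at least $n/(2u)$. With probability at least $(3/32)^r$, every group sum is at least half the square root of its size. The total is then at least $\sqrt{un/8}$, so $|\Delta_i|\gtrsim A_1$.

*The term $A_2$.* If $n<8r$, then $A_2\lesssim A_1$. Otherwise use Lemma 12 with $u=n$. Take $V_x=\mathcal D_0$ and $v(S)=\min\{M,\beta r/2\}\,w(S)$. This learner is $\beta$-stable, and $\Delta_i\ge\frac14\min\{M,\beta r/2\}$ with probability at least $8^{-r}/6$.

*The term $A_3$.* If $m\varepsilon<1$, then $A_3\le M/n\le A_1$. Otherwise let $\mathcal Z_1$ be one point, let $V_x$ be the point mass there, and use the constant learner $M\mathbf 1_{\mathcal Z_1}$. Then $|\Delta_i|=MK/n$ with $K\sim\mathrm{Bin}(m,\varepsilon)$. Hence $|\Delta_i|\ge A_3/2$ with probability at least $1/8$.

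*The term $A_4$.* Put $\zeta=\min\{\varepsilon,\tau r/4\}$, so that $A_4\lesssim\alpha\min\{M,\beta m\zeta\}$. If $k<8r$, then $A_4\le M\sqrt{k/n}\lesssim A_1$. If $m\zeta<1$, then $A_4\lesssim A_2$.

In the remaining case, use Lemma 12 with $u=k$ and $\mathcal Z_1=\{1,\dots,N\}$. Since $\zeta\le\varepsilon$, we can choose $V_x$ so that

$$\mathcal D_i=\big(1-\zeta\|w(X)\|_{\ell_1}\big)\mathcal D_0+\zeta\sum_aw_a(X)\,\delta_a,$$

where $\delta_a$ is the point mass at $a$. Neighbors change $\mathcal D_i$ by at most $4\zeta/r\le\tau$ in total variation.

Let $c_a$ count the copies of the symbol $a$ in the training set. The learner returns $h_v$ with

$$v_a=\min\Big\{M,\ \frac\beta2\Big(c_a-\max_{a'\ne a}c_{a'}\Big)_+\Big\}.$$

At most one $v_a$ is nonzero and each changes by at most $\beta$, so the learner is $\beta$-stable.

Condition on an $X$ for which the event of Lemma 12 holds, with index $a$. Then $c_a\sim\mathrm{Bin}(m,\zeta)$ and all other counts vanish. With probability at least $1/8$, we have $c_a\ge m\zeta/2$. Given $c_a$, the other synthetic points are uniform on $\mathcal Z_0$, so their $a$-th coordinates have nonpositive sum with probability at least $1/2$. Thus, with probability at least $8^{-r}/96$,

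$$\Delta_i\ge\frac{v_a}{2n}\cdot\frac k2\ge\frac\alpha4\min\{M,\beta m\zeta/4\}\gtrsim A_4.$$

**Proof of (b).** The first three instances are recursively $0$-stable. With $p=10$, they give the first three terms, truncated at $M$. If $m\varepsilon<1$, the fourth term is at most $\min\{M,\beta\}$ and we are done. Otherwise put

$$\theta=(m\varepsilon)^{-1/2}\le1,\qquad\kappa=\gamma\theta/3,\qquad B=\min\{M,\beta/\theta\}.$$

Take $\mathcal Z_0=\{1,\dots,k\}\times\{\pm1\}$ and $\mathcal Z_1=\{\pm1\}^k$. Let $L_a(x)$ be the sum of the labels $y$ over the points $(a,y)\in\mathcal Z_0$ of $x$. Let $V_x$ be the law on $\mathcal Z_1$ with independent coordinates of means $\kappa\operatorname{sign}L_a(x)$.

Changing one real point changes at most two of these means. Each contributes at most $4\kappa^2/(1-\kappa^2)\le4.5\kappa^2$ to the KL divergence. The divergence between the two laws of $S_i$ is therefore at most $9m\varepsilon\kappa^2=\gamma^2$. By Pinsker's inequality, the loop is recursively $\gamma$-stable.

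Let $c_a$ be the sum of the $a$-th coordinates of the training points in $\mathcal Z_1$. The learner returns

$$h(a,y)=\frac{M-By\sin(\theta c_a)}2\ \text{ on }\mathcal Z_0,\qquad h=\frac M2\ \text{ on }\mathcal Z_1.$$

It is $\beta$-stable because $B\theta\le\beta$. Synthetic points in $\mathcal Z_0$ have independent uniform labels and contribute zero in expectation. By symmetry in the sign of $L_a$,

$$\mathbb E\Delta_i=\frac B{2n}\sum_a\mathbb E|L_a(X)|\cdot\operatorname{Im}(u^m),\qquad u=1-\varepsilon+\varepsilon\cos\theta+\sqrt{-1}\,\varepsilon\kappa\sin\theta.$$

We have $|u|\le1$ and $\operatorname{Re}u\ge1-1/(2m)$. Hence $|u|^m\ge1/2$ and $\operatorname{Im}u\le\arg u\le2\operatorname{Im}u$. Using $0.8x\le\sin x\le x$ on $[0,1]$, we obtain $\gamma/4\le m\arg u\le2\gamma/3$, and so $\operatorname{Im}(u^m)\ge\gamma/10$.

Finally, $\mathbb E|L_a(X)|\ge(1-1/k)^{k-1}\ge1/e$. Therefore $\mathbb E\Delta_i\ge\alpha\gamma B/(20e)$. $\square$

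### A.4 Proof of Theorem 3

Draw every synthetic point through Lemma 7, using independent copies of $\xi$ as the seed. This does not change the law of the loop.

Run the loop with the same seed from $S_0$ and $S_0'$, which differ in at most $r$ positions, and let $N_j=d_H(\widetilde S_j,\widetilde S_j')$. Given the past, the two distributions at generation $j+1$ are within distance $LN_j/n$. The number of differing synthetic points is thus binomial with mean at most $2mLN_j/n=\varrho N_j$. At most $r$ retained points differ, so Lemma 8 gives

$$\|N_{j+1}\|_r\le\varrho\|N_j\|_r+2r,\qquad N_0\le r.$$

Consequently,

$$\big\|TV\big(\mathcal D_i(S_0,\omega),\mathcal D_i(S_0',\omega)\big)\big\|_r\le\frac Ln\|N_{i-1}\|_r\le\frac{2Lr}n\sum_{j=0}^{i-1}\varrho^j=\frac rm\sum_{j=1}^i\varrho^j.$$

The error bound follows by choosing the entry $\beta m\tau p$ in (2). $\square$

### A.5 Proof of Theorem 5

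Put $x_j=1+j\lambda$, and define constants by

$$\bar e_0=0,\qquad e_j=\bar e_{j-1}+\kappa n_{j-1}^{-a},\qquad\bar e_j=\frac\lambda{x_j}\sum_{l=1}^je_l.$$

By induction, $TV(\mathcal D_j,\mathcal D_0)\le e_j$ and $TV(\widetilde{\mathcal D}_j,\mathcal D_0)\le\bar e_j$. Since $a(1-t)\le1-t^a$ on $[0,1]$,

$$\bar e_j-\bar e_{j-1}=\kappa n^{-a}\Big(1-\frac{x_{j-1}}{x_j}\Big)x_{j-1}^{-a}\le\frac{\kappa n^{-a}}a\big(x_{j-1}^{-a}-x_j^{-a}\big).$$

Summing over $j$ gives $\bar e_i\le\kappa n^{-a}/a$.

Couple each synthetic point in turn, maximally and conditionally on the past, with a draw from $\mathcal D_0$. Together with $S_0$, these draws form a sample $S'\sim\mathcal D_0^{n_i}$. By Lemma 8, $K=d_H(\widetilde S_i,S')$ satisfies $\|K\|_p\le n_i\bar e_i+\lceil p\rceil$.

The generalization errors on $\widetilde S_i$ and $S'$ differ by at most $(2\beta+M/n_i)K$. Applying Lemma 6 to $S'$ gives

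$$\|\Delta_i\|_p\lesssim\beta p+M\sqrt{p/n_i}+Mp/n_i+(M+n_i\beta)\bar e_i.$$

If $p\le n_i$, the third term is at most the second. If $p>n_i$, the theorem follows from $|\Delta_i|\le M$. $\square$
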